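# Maximum likelihood thresholds of local field Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to fit a Gaussian graphical model over a non-archimedean local field. Over such a field the pairwise, local and global Markov properties define different models. For the local property, the answer is the degeneracy of the graph plus one, for every graph and every field. For the pairwise property, we give an exact formula in terms of the clique cover number and the size of the residue field. For the global property, we prove bounds that are within a factor of four and coincide for almost all graphs. We also express the maximum likelihood estimate in the local model through tropicalization. Over $\mathbb Q_p$, for graphs of bounded degree and data with exponents written in binary, deciding whether this estimate exists is polynomial-time equivalent to solving mean payoff games.

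## 1 Introduction

Let $K$ be a non-archimedean local field, such as $\mathbb Q_p$, and let $q$ be the size of its residue field. Evans [Eva01] showed that the Gaussian measures on $K^d$ are the uniform distributions on lattices. El Maazouz and Tran [ET19] began their statistical study. They proved that the maximum likelihood estimate (MLE) for a dataset of full rank is the lattice it spans, related conditional independence to matroids, and computed tropicalizations in dimension two. They also asked whether conditional independence models are easy to fit.

A dataset of full rank has at least $d$ points. Our question is how many points are needed once a graphical model is imposed. Over $\mathbb R$ this question goes back to Dempster [Dem72], and its answer is called the maximum likelihood threshold of the graph. There are bounds from treewidth, matrix completion and rigidity theory [Buh93, Uhl12, GS18, BS19, BDG+21], but we know of no exact formula. Over $K$ the question does not seem to have been considered.

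Let $G$ be a graph on $V=\{1,\dots,d\}$, and write $\partial v$ for the set of neighbours of $v$. To a pair $(A,B)$ of disjoint subsets of $V$ we attach the statement
$$X_A\perp\!\!\!\perp X_B\mid X_{V\setminus(A\cup B)}.\tag{1.1}$$
The three classical Markov properties [Lau96] impose (1.1) for the following pairs:

- **pairwise:** $(\{u\},\{v\})$, for distinct non-adjacent $u,v$;
- **local:** $(\{v\},V\setminus(\partial v\cup\{v\}))$, for $v\in V$;
- **global:** all $(A,B)$ with no edge between $A$ and $B$.

They are equivalent for non-degenerate real Gaussians. Densities of $K$-Gaussians have compact support, and the equivalence fails. We thus get three models of non-degenerate Gaussians. The *threshold* of a model is the least $N\ge1$ such that the MLE exists for almost every dataset of $N$ points. We denote the three thresholds by $\mathrm{mlt}_K^{\rm pair}(G)$, $\mathrm{mlt}_K^{\rm loc}(G)$ and $\mathrm{mlt}_K^{\rm glob}(G)$.

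The *degeneracy* $\delta^*(G)$ is the largest minimum degree of a subgraph of $G$. Let $\kappa^*(G)$ be the largest vertex connectivity of a subgraph, and $\theta(G)$ the least number of cliques that cover $V$.

**Theorem 1.1.** *For every $K$ and every graph $G$,*
$$\mathrm{mlt}_K^{\rm loc}(G)=\delta^*(G)+1,\qquad \mathrm{mlt}_K^{\rm pair}(G)=d+1-\left\lceil\log_q\big(1+(q-1)\theta(G)\big)\right\rceil .$$

**Theorem 1.2.** *For every $K$ and every graph $G$,*
$$\kappa^*(G)+1\le \mathrm{mlt}_K^{\rm glob}(G)\le\delta^*(G)+1 .$$
*The bounds are within a factor of four. For a uniformly random graph on $d$ vertices, they are equal with probability tending to $1$ as $d\to\infty$.*

The closest earlier result is due to Ben-David [BD14]. He proved the two bounds of Theorem 1.2 for the real *Gaussian rank*, which asks that the MLE exist for all data in general position. Our upper bound is the analogue of his and of [GS18, Theorem 3.7]. His lower bound uses the orthogonal representations of Lovász, Saks and Schrijver [LSS89], and it does not hold for the real threshold. For instance, $K_{m,m}$ has real threshold of order $\sqrt m$ [BS19], whereas its local and global thresholds over $K$ are $m+1$. The main work below is to construct *open* sets of data without an MLE, even when $q=2$. For Theorem 1.2 this requires an ultrametric version of the Lovász–Saks–Schrijver theorem (Proposition 3.3).

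Our last two theorems address the fitting question of [ET19] for the local model. Let $L_{\mathcal X}$ be the lattice spanned by a dataset $\mathcal X$. Let $W=\mathrm{val}(X)$ be the tropicalization of the possibly degenerate Gaussian $X$ on $L_{\mathcal X}$. Call $s\in\mathbb Z^d$ *admissible* if
$$\mathbb P\big(W_v\ge s_v\ \big|\ W_u\ge s_u\text{ for all }u\in\partial v\big)=1\qquad\text{for all }v\in V.$$
Write $\boldsymbol\pi^s$ for the lattice $\{x:\mathrm{val}(x_v)\ge s_v\text{ for all }v\}$.

**Theorem 1.3.** *The MLE in the local model exists if and only if the set of admissible vectors is bounded above. In that case this set has a greatest element $\hat s$, and the MLE is $L_{\mathcal X}+\boldsymbol\pi^{\hat s}$.*

So the estimate is the sample Gaussian plus independent noise, with noise levels determined by the tropicalization.

**Theorem 1.4.** *Fix $K=\mathbb Q_p$, and consider the problem of deciding whether the MLE in the local model exists.*

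1. *For arbitrary graphs and integer data written in binary, it is solvable in polynomial time.*
2. *Fix $\Delta\ge18$. For graphs of maximum degree at most $\Delta$ and data entries $mp^e$, with the integers $m,e$ written in binary, it is polynomial-time equivalent to solving mean payoff games.*

Mean payoff games are known to govern tropical linear inequalities [AGG12], and their stochastic version governs generic non-archimedean semidefinite programs [AGS18]. A recent preprint solves them in quasipolynomial time [OAI26]. We know of no polynomial algorithm.

Section 2 gives a criterion for the existence of the MLE. Section 3 proves the four theorems. Section 4 solves the global model of a cycle with two samples in terms of the Bruhat–Tits tree. Section 5 lists open questions.

## 2 Background and notations

### 2.1 Lattices and conditional independence

Let $\mathcal O$ be the valuation ring of $K$ and $\pi$ a uniformizer. Let $\lambda$ be the Haar measure on $K^d$ with $\lambda(\mathcal O^d)=1$. A *lattice* is a finitely generated $\mathcal O$-submodule of $K^d$, and it is *full* if it has rank $d$. The Gaussian on a full lattice $L$ has density $1_L/\lambda(L)$. The dual lattice $L^*=\{y:\langle x,y\rangle\in\mathcal O\text{ for all }x\in L\}$ has volume $1/\lambda(L)$.

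A lattice of rank $r$ has the form $\Lambda=u\mathcal O^r$, where $u$ is a $d\times r$ matrix with rows $u_v$. Write $\Lambda_A$ for its projection to $K^A$. Suppose the rows indexed by $A$ are linearly independent, and let $h(A)$ be the least valuation of a maximal minor of these rows. The Smith normal form gives
$$\lambda(\Lambda_A)=q^{-h(A)}.\tag{2.1}$$
The function $h$ is the entropy function studied in [EM21].

We say that $\Lambda$ *splits at* $(A,B)$ if each $y\in\Lambda$ is a sum $y'+y''$ of elements of $\Lambda$ with $y'_B=0$ and $y''_A=0$. Equivalently, $\Lambda_{A\cup B}=\Lambda_A\times\Lambda_B$. This says that the Gaussian $Y$ on $\Lambda$ has $Y_A\perp\!\!\!\perp Y_B$.

By (2.1), if $u_v,u_w\neq0$, then $\Lambda$ splits at $(\{v\},\{w\})$ exactly when $u_v,u_w$, scaled to norm one, reduce to distinct points of $\mathbb P^{r-1}(\mathbb F_q)$. This is the orthogonality criterion recalled in [ET19, Section 2].

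**Lemma 2.1.** *For the Gaussian $X$ on a full lattice $L$, the following are equivalent.*

1. *Statement (1.1) holds.*
2. *If $x\in L$ is supported in $A\cup B$, then $x_A$, extended by zeros, lies in $L$.*
3. *$L^*$ splits at $(A,B)$.*

*Proof.* Put $L'=L\cap K^{A\cup B}$. Given the other coordinates, $X_{A\cup B}$ is uniform on a coset of $L'$. So (1) and (2) both say that $L'$ is a product of lattices in $K^A$ and $K^B$. This holds if and only if its dual in $K^{A\cup B}$ is such a product. Since $L/L'$ is torsion free, $L'$ is a direct summand of $L$. Its dual is therefore $(L^*)_{A\cup B}$. ∎

**Example 2.2.** Let $G$ be the edgeless graph on three vertices. The lattice $\{x\in\mathcal O^3:x_1\equiv x_2\equiv x_3 \bmod\pi\}$ is in the pairwise model but not in the local model.

### 2.2 Existence of the estimate

We regard a dataset as a matrix $\mathcal X\in K^{N\times d}$ whose rows are the samples, and denote its columns by $a_v\in K^N$. The likelihood of $L$ is $\lambda(L)^{-N}$ if $L\supseteq L_{\mathcal X}$, and is zero otherwise. For $N\le d$, we say that $\mathcal X$ is *in general position* if any $N$ columns are linearly independent. Almost every dataset has this property.

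Fix a set $\Sigma$ of pairs $(A,B)$, and consider the model defined by the corresponding statements (1.1). A *stress* of $\mathcal X$ is a non-zero lattice $\Lambda\subseteq\ker\mathcal X$ that splits at every pair in $\Sigma$. We speak of pairwise, local and global stresses. Every global stress is a local stress. The name and the next result are modelled on the positive semidefinite stresses of [BDG+21, Lemma 3.9].

**Proposition 2.3.** *If $\mathcal X$ has a stress, the likelihood is unbounded. Otherwise the model has a least lattice containing $L_{\mathcal X}$, and this lattice is the unique MLE.*

*Proof.* Let $\mathcal L$ be the family of lattices of the model that contain $L_{\mathcal X}$. It contains $\pi^{-m}\mathcal O^d$ for large $m$, and it is closed under finite intersections by Lemma 2.1(2). Volumes lie in $q^{\mathbb Z}$. If they are bounded away from zero on $\mathcal L$, some member has least volume, and that member is contained in all the others. It remains to show that volumes approach zero exactly when there is a stress.

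The duals of the members of $\mathcal L$ are the full lattices $M$ that split at all pairs and satisfy $\mathcal XM\subseteq\mathcal O^N$. If $\Lambda$ is a stress and $m$ is large, then $\pi^{-n}\Lambda+\pi^m\mathcal O^d$ is such a lattice. Its volume tends to infinity with $n$.

Conversely, let $M_n$ be such lattices with $\lambda(M_n)\to\infty$. Let $k_n$ be least with $\pi^{k_n}M_n\subseteq\mathcal O^d$, so that $k_n\to\infty$. Write $\pi^{k_n}M_n=P_n\mathcal O^d$, where $P_n\in\mathcal O^{d\times d}$ has a unit entry. Along a subsequence, $P_n\to P\ne0$. The entries of $\mathcal XP_n$ lie in $\pi^{k_n}\mathcal O$, so $\mathcal XP=0$. For $z\in\mathcal O^d$ and $(A,B)\in\Sigma$, split $P_nz=P_nz_n'+P_nz_n''$ with $z_n',z_n''\in\mathcal O^d$. A convergent subsequence gives a splitting of $Pz$. Thus $P\mathcal O^d$ is a stress. ∎

Existence of the MLE therefore depends only on $\ker\mathcal X$, and it persists when samples are added. Since it is invariant under scaling, "almost every" may refer to Haar measure or to sampling from any non-degenerate Gaussian. Note also that a stress for an induced subgraph, extended by zeros, is a stress of the same kind for $G$.

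**Lemma 2.4.** *The dataset $\mathcal X$ has a local stress if and only if there are a non-empty set $U\subseteq V$ and integers $(s_v)_{v\in U}$ with*
$$\pi^{s_v}a_v\in\sum_{w\in\partial v\cap U}\mathcal O\,\pi^{s_w}a_w\qquad\text{for all }v\in U.\tag{2.2}$$
*Given a local stress $\Lambda$, one may take for $U$ its support, and each relation (2.2) comes from an element of $\Lambda$.*

*Proof.* Given $\Lambda$, define $s_v$ by $\Lambda_{\{v\}}=\pi^{s_v}\mathcal O$ for $v$ in its support. Split an element with $v$-th coordinate $\pi^{s_v}$ at the local pair of $v$. This gives $y^v\in\Lambda$, supported in $\partial v\cup\{v\}$, with $y^v_v=\pi^{s_v}$. The equation $\mathcal Xy^v=0$ yields (2.2).

Conversely, (2.2) gives vectors $y^v\in\ker\mathcal X$, supported in $(\partial v\cap U)\cup\{v\}$, with $y^v_v=\pi^{s_v}$ and $\mathrm{val}(y^v_w)\ge s_w$. Let $\Lambda$ be their $\mathcal O$-span. To split $y\in\Lambda$ at the local pair of $v$, take $y'=\pi^{-s_v}y_vy^v$ if $v\in U$, and $y'=0$ otherwise. ∎

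**Lemma 2.5.** *Let $1\le r<d$. Suppose that $u\mathcal O^r$ splits at all pairs in $\Sigma$, for every $u$ in a non-empty open subset of $K^{d\times r}$. Then the datasets of $d-r$ points that have a stress contain a non-empty open set.*

*Proof.* Choose $u_0$ of rank $r$ in the open set, and $\mathcal X_0$ of rank $d-r$ with $\mathcal X_0u_0=0$. After reordering coordinates, the first $d-r$ columns of $\mathcal X_0$ are independent. For $\mathcal X$ near $\mathcal X_0$ there is a unique $u$ with $\mathcal Xu=0$ whose last $r$ rows are those of $u_0$. It depends continuously on $\mathcal X$, so $u\mathcal O^r$ is a stress when $\mathcal X$ is close enough. ∎

## 3 Proof of main results

### 3.1 The local and pairwise thresholds

The next lemma is immediate when $q$ is large, since one can then choose every neighbourhood to span $\mathcal O^N$. We use a partition into cliques to obtain it for every $q$.

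**Lemma 3.1.** *Let $H$ be a graph of minimum degree at least $N\ge1$. There is a non-empty open set of families $(a_v)_{v\in V(H)}$ in $K^N$ such that each $a_v$ lies in the $\mathcal O$-span of $\{a_w:w\in\partial v\}$.*

*Proof.* Call $v$ *good* for a family if $M_v=\sum_{w\in\partial v}\mathcal Oa_w$ is a full lattice containing $a_v$. This is an open condition. Indeed, a full lattice $M_v$ is open, and by Nakayama's lemma it does not change when its generators are moved by elements of $\pi M_v$. It suffices to find one family for which all vertices are good.

Partition the vertices into $Q_1,\dots,Q_m$, where $Q_k$ is a maximal clique of $H-(Q_1\cup\dots\cup Q_{k-1})$. Define linear spaces
$$E_k=\Big\{(a_v):\ \sum_{v\in Q_j}a_v=0\text{ for }j=1,\dots,k\Big\},\qquad 0\le k\le m .$$
We show by downward induction on $k$ that $E_k$ contains a family for which all vertices of $Q_{k+1}\cup\dots\cup Q_m$ are good. The case $k=m$ is vacuous, and the case $k=0$ is what we want.

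Suppose we have such a family in $E_k$, with $k\ge1$. Let $v\in Q_k$. The set $\partial v$ omits a vertex of each of $Q_1,\dots,Q_k$: it omits $v\in Q_k$, and it cannot contain an earlier $Q_j$ by maximality. Hence the vectors $a_w$, $w\in\partial v$, can be prescribed arbitrarily within $E_k$. There are at least $N$ of them, so they span $K^N$ outside a proper algebraic subset of $E_k$.

Perturb the family within $E_k$ so that this spanning property holds for every $v\in Q_k$. If the perturbation is small, good vertices stay good. Each $v\in Q_k$ is now good too, because
$$a_v=-\sum_{w\in Q_k\setminus\{v\}}a_w\in M_v .$$
Since $E_k\subseteq E_{k-1}$, the induction is complete. ∎

*Proof of Theorem 1.1.* **The local model.** Let $N=\delta^*(G)+1$ and let $\mathcal X$ be in general position. Every non-empty set $U$ has a vertex with fewer than $N$ neighbours in $U$. At that vertex, (2.2) would be a dependence among at most $N$ columns. So there is no stress.

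Now let $N=\delta^*(G)\ge1$, and choose $U$ inducing a subgraph of minimum degree $N$. By Lemma 3.1, (2.2) holds with $s=0$ on a non-empty open set of datasets. Thus the threshold exceeds $N$.

**The pairwise model.** Let $n_r=(q^r-1)/(q-1)$ be the number of points of $\mathbb P^{r-1}(\mathbb F_q)$. Let $\rho$ be least with $n_\rho\ge\theta(G)$. We must show that the threshold is $d+1-\rho$.

Suppose that a dataset of $N\le d$ points in general position has a stress $u\mathcal O^r$, of rank $r\geq 1$ and with support $U$. Then $r\le|U|-N$. Non-adjacent vertices of $U$ give distinct points of $\mathbb P^{r-1}(\mathbb F_q)$, so $n_r$ cliques cover $U$. Therefore
$$\theta(G)\le n_r+d-|U|\le n_{r+d-|U|}\le n_{d-N},$$
and $N\le d-\rho$. This proves the upper bound.

For the lower bound we may assume $\rho<d$. Partition $V$ into $\theta(G)$ cliques, and assign distinct points of $\mathbb P^{\rho-1}(\mathbb F_q)$ to them. Consider the matrices $u\in\mathcal O^{d\times\rho}$ in which each row has norm one and reduces to the point of its clique. They form a non-empty open set, and $u\mathcal O^\rho$ splits at every non-adjacent pair. Lemma 2.5 shows that $d-\rho$ samples do not suffice. ∎

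In particular, $\mathrm{mlt}^{\rm pair}_K(G)\ge d-1$ if and only if the complement of $G$ is $(q+1)$-colourable. So the pairwise threshold is NP-hard to compute, while the local threshold is found by repeatedly deleting a vertex of least degree.

### 3.2 Connectivity and the global threshold

Let $1\le r<d$. Recall that $G$ is $(d-r)$-connected if and only if every induced subgraph with more than $r$ vertices is connected. In that case each vertex has at most $r-1$ non-neighbours.

Over $\mathbb R$ the next lemma is the theorem of [LSS89]. We need it in every characteristic, so we include a proof. It follows the exchange idea of [LSS89], in the non-probabilistic form of Gortler and Theran [GT23].

**Lemma 3.2.** *Let $F$ be an infinite field, and let $b(y,z)=\sum_{k=1}^rt_ky_kz_k$ with $t_k\in F^\times$. If $G$ is $(d-r)$-connected, there are vectors $u_v\in F^r$, any $r$ of them independent, with $b(u_v,u_w)=0$ for all distinct non-adjacent $v,w$.*

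*Proof.* For $S\subseteq V$, let $R(S)\subseteq(F^r)^S$ be the set of families that satisfy the orthogonality equations, with the Zariski topology. Let $Z(S)$ be the open subset on which any $r$ or fewer vectors are independent. We prove by induction on $|S|$ that $Z(S)$ is non-empty and irreducible. The set $Z(\emptyset)$ is a point.

For $v\in S$, let $Y_v\subseteq R(S)$ be the open set of families that restrict to a point of $Z(S-v)$. Over $Z(S-v)$, the vector $u_v$ is subject to a fixed number of independent linear equations, one for each non-neighbour of $v$ in $S$. By Cramer's rule, $Y_v\to Z(S-v)$ is locally a product with an affine space. Thus $Y_v$ is non-empty and irreducible, and this map is open. Since $Z(S)$ is open in $Y_v$, the restriction $Z(S)\to Z(S-v)$ is open as well, and we need only prove $Z(S)\ne\emptyset$.

If $|S|\le r$, take distinct standard basis vectors. If $|S|>r$, then $Z(S)=\bigcap_{v\in S}Y_v$. Let $v,w\in S$ be adjacent. The images of $Z(S-v)$ and $Z(S-w)$ in the irreducible space $Z(S-v-w)$ are non-empty and open, so they meet. No equation involves both $u_v$ and $u_w$. Hence two families with the same image glue to a point of $Y_v\cap Y_w$.

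Irreducible open sets that meet have the same closure. Since $G[S]$ is connected, all the $Y_v$ are dense open subsets of one irreducible set. Their intersection is therefore non-empty. ∎

Orthogonality for a bilinear form over $K$ does not imply independence of Gaussians, because terms in a Gram determinant can cancel. We prevent cancellation by choosing the form suitably.

**Proposition 3.3.** *Let $1\le r<d$. The graph $G$ is $(d-r)$-connected if and only if there is a matrix $u\in K^{d\times r}$ such that*

1. *any $r$ rows of $u$ are independent, and*
2. *$u\mathcal O^r$ splits at $(A,B)$ whenever no edge joins $A$ and $B$.*

*The set of such matrices is open.*

*Proof.* Suppose $u$ exists and $G$ is not $(d-r)$-connected. Then there are non-empty $A,B$, joined by no edge, with $|A|+|B|=r+1$. Both projections of $u\mathcal O^r$, to $K^A$ and to $K^B$, are full. Their product has rank $r+1$, which contradicts (2).

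Now suppose $G$ is $(d-r)$-connected. Non-empty sets $A,B$ joined by no edge then satisfy $|A\cup B|\le r$. By (2.1), conditions (1) and (2) say that $h$ is finite on sets of size at most $r$, and that
$$h(A\cup B)=h(A)+h(B)\tag{3.1}$$
for all such pairs. Finite values of $h$ are locally constant in $u$, which proves openness.

For existence, apply Lemma 3.2 over $F=K(t_1,\dots,t_r)$, where the $t_k$ are indeterminates. Clearing denominators gives vectors $f_v\in K[t]^r$. For $1\le|A|\le r$ and $|I|=|A|$, let $f_{A,I}$ be the minor with rows $A$ and columns $I$. By the Cauchy–Binet formula, the Gram determinant of $(f_v)_{v\in A}$ is
$$g_A=\sum_I t^I f_{A,I}^2,\qquad t^I=\prod_{k\in I}t_k .\tag{3.2}$$
At least one term is non-zero. If no edge joins $A$ and $B$, the Gram matrix is block diagonal, so $g_{A\cup B}=g_Ag_B$.

Substitute $t_k=\pi^{2n_k}$, where $n_k=T^{r+1-k}$ and $T$ is a large integer. Let $f\in K[t]$ be non-zero, and let $ct^\alpha$ be its term with lexicographically least exponent. For all large $T$, the value of $f$ has valuation $\mathrm{val}(c)+2\langle\alpha,n\rangle$.

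The least exponent of a non-zero term $t^If_{A,I}^2$ is congruent modulo $2$ to the indicator vector of $I$. Different terms of (3.2) thus have different least exponents. For large $T$, their values are non-zero and have different valuations. So the valuation of $g_A$ is the least valuation of a term, for all of the finitely many sets $A$.

Let $u_{vk}$ be $\pi^{n_k}$ times the value of the $k$-th entry of $f_v$. The terms of (3.2) are then the squares of the maximal minors of the rows of $u$ indexed by $A$. Hence $2h(A)=\mathrm{val}(g_A)<\infty$, and (3.1) follows. ∎

*Proof of Theorem 1.2.* The upper bound follows from Theorem 1.1, since global stresses are local stresses. If $N=\kappa^*(G)\ge1$, apply Proposition 3.3 and Lemma 2.5 to an $N$-connected induced subgraph. They give a non-empty open set of datasets of $N$ points with a global stress. This proves the lower bound.

Mader [Mad72] proved that a graph of average degree at least $4k$ has a $k$-connected subgraph. So $\kappa^*\ge\lfloor\delta^*/4\rfloor$, and $\delta^*+1\le4(\kappa^*+1)$.

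For a uniformly random graph, Chernoff and union bounds show that the following hold with probability tending to $1$:

- all degrees lie between $0.49d$ and $0.51d$;
- every set $U$ of at least $0.49d$ vertices induces average degree at most $0.51|U|$;
- any two vertices have at most $0.26d$ common non-neighbours;
- any two disjoint sets of at least $0.01d$ vertices are joined by an edge.

Let $U$ induce a subgraph of minimum degree $\delta^*$. Then $0.49d\le\delta^*\le0.51d$ and $|U|\ge0.96d$. Partition $U$ into $A,S,B$, with $1\le|A|\le|B|$ and no edge between $A$ and $B$. If $|A|=1$, then $|S|\ge\delta^*$. Otherwise $|B|\le0.26d$ and $|A|<0.01d$, so $|S|\ge0.69d>\delta^*$. Hence $\kappa^*=\delta^*$. ∎

Either inequality in Theorem 1.2 can be strict.

**Example 3.4.** Take the union of the complete graphs on $\{1,2,3,4\}$ and $\{1,2,5,6\}$, and delete the edge $12$. Here $\kappa^*=2$ and $\delta^*=3$. Let $N=3$, let $(a_1,a_2,a_3)$ and $(a_1,a_2,a_5)$ be bases, and choose $a_4,a_6$ so that $\ker\mathcal X$ contains
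$$(1,\pi,1,1,0,0)\quad\text{and}\quad(\pi,1,0,0,1,1).$$
The lattice spanned by these vectors splits at $(\{1\},\{2\})$ and at $(\{3,4\},\{5,6\})$, so it is a global stress. Nearby datasets have two relations with the same valuations. The global threshold is therefore $4$.

**Example 3.5.** Let $G$ be a connected cubic graph with a bridge $vw$. Suppose that three samples in general position have a global stress $\Lambda$. By Lemma 2.4 its support induces minimum degree three, so the support is $V$. Moreover $\Lambda$ contains a vector $y$ with support exactly $\partial v\cup\{v\}$.

Let $B$ be the side of the bridge containing $w$, and let $A=V\setminus(B\cup\{v\})$. Splitting $y$ at $(A,B)$ gives a non-zero relation supported in $\{v,w\}$, a contradiction. So the global threshold is at most $3$, while the local threshold is $4$.

### 3.3 Tropicalization and mean payoff games

*Proof of Theorem 1.3.* The events in the definition of admissibility are open subgroups of $L_{\mathcal X}$. So $s$ is admissible exactly when, for all $x\in L_{\mathcal X}$ and all $v$,
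$$\mathrm{val}(x_u)\ge s_u\text{ for all }u\in\partial v\quad\Longrightarrow\quad\mathrm{val}(x_v)\ge s_v .$$
For a full lattice $L$, define $s(L)\in\mathbb Z^d$ by $L\cap Ke_v=\pi^{s(L)_v}\mathcal Oe_v$. Thus $\boldsymbol\pi^{s(L)}$ is the independence lattice of [ET19].

Let $s$ be admissible and put $L=L_{\mathcal X}+\boldsymbol\pi^s$. Suppose $x+y$ vanishes on $\partial v$, where $x\in L_{\mathcal X}$ and $y\in\boldsymbol\pi^s$. Then $\mathrm{val}(x_u)\ge s_u$ on $\partial v$, and so $\mathrm{val}(x_v+y_v)\ge s_v$. By Lemma 2.1(2), $L$ is in the local model. The same computation gives $s(L)=s$.

Conversely, let $L\supseteq L_{\mathcal X}$ be in the model, and put $s=s(L)$. Suppose $x\in L_{\mathcal X}$ has $\mathrm{val}(x_u)\ge s_u$ on $\partial v$. Setting these coordinates to zero gives an element of $L$, so $x_ve_v\in L$ by Lemma 2.1(2). Thus $s$ is admissible, and $L\supseteq L_{\mathcal X}+\boldsymbol\pi^s$.

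If admissible vectors are bounded above, all such $L$ contain a fixed full lattice, and the MLE exists. If the MLE $\hat L$ exists, put $\hat s=s(\hat L)$. Minimality of $\hat L$ gives $\hat L=L_{\mathcal X}+\boldsymbol\pi^{\hat s}$. It also gives $\hat L\subseteq L_{\mathcal X}+\boldsymbol\pi^s$ for each admissible $s$, whence $\hat s\ge s$. ∎

**Example 3.6.** Let $G$ be the path $1-2-3$, with samples $(1,1,0)$ and $(0,\pi,1)$. The greatest admissible vector is $(1,1,0)$. The MLE is $\{x\in\mathcal O^3:x_1\equiv x_2\bmod\pi\}$.

We now recall mean payoff games. Each position $i\in I$ has a non-empty set $C(i)$ of *clauses*. Each clause $c$ has a non-empty set $J(c)\subseteq I$ and integer weights $w_{cj}$, written in binary. At $i$, Min chooses $c\in C(i)$. Then Max chooses $j\in J(c)$ and receives $w_{cj}$, and play continues from $j$. The decision problem asks whether Min can keep the long-run average payment at most zero from a given position $i_0$.

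By [AGG12, BCD+11], she can do so if and only if the system
$$s_i\ge\min_{c\in C(i)}\ \max_{j\in J(c)}\,(s_j+w_{cj}),\qquad i\in I,\tag{3.3}$$
has a solution in $(\mathbb Z\cup\{\infty\})^I$ with $s_{i_0}<\infty$.

Let $\omega$ bound the absolute values of the weights. Given a solution, fix a minimizing clause at each finite coordinate. The resulting difference constraints have no positive cycle. Taking longest paths gives a solution with the same finite coordinates, all lying in $[0,|I|\omega]$.

It follows that the decision problem is equivalent to asking for a *non-trivial* solution, meaning one that is not identically $\infty$. In one direction, add the term $s_{i_0}-|I|\omega$ to every maximum. In the other, add a position with $s_{i_0}\ge\min_is_i$.

*Proof of Theorem 1.4.* We first put (2.2) in the form (3.3), setting $s_v=\infty$ outside $U$. If a column is zero, there is a stress, so assume that none is. By Nakayama's lemma, the $\mathcal O$-span of finitely many vectors is generated by a linearly independent subset of them. Give $v$ one clause for each expression $a_v=\sum_{u\in J}y_ua_u$ in which $J\subseteq\partial v$ indexes independent columns and all $y_u\ne0$. Its weights are $-\mathrm{val}(y_u)$. If there is no such expression, impose $s_v\ge s_v+1$. By Lemma 2.4, the MLE fails to exist exactly when this system has a non-trivial solution. By Cramer's rule, each $y_u$ is a ratio of minors of $\mathcal X$.

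**Part 1.** Hadamard's inequality gives a bound $\omega$ on the weights that is polynomial in the input length. We use the value iteration of [BCD+11], without listing the clauses. Start with $U=V$ and $s=0$. While some $v\in U$ violates (2.2), increase $s_v$ by one, and delete $v$ from $U$ if $s_v>d\omega$.

Suppose $(U^*,s^*)$ is a solution with values in $[0,d\omega]$. The conditions $U^*\subseteq U$ and $s\le s^*$ on $U^*$ are preserved, since they imply that no $v\in U^*$ with $s_v=s_v^*$ violates (2.2). So the procedure ends with $U\neq\emptyset$ exactly when there is a stress. It takes at most $d(d\omega+1)$ steps. Each test of (2.2) is a lattice membership problem, which the Hermite normal form solves in polynomial time.

**Part 2, reduction to games.** Each vertex has at most $2^\Delta$ clauses. They are determined by the valuations of polynomially many minors, each of order at most $\Delta+1$. Such a minor is a sum of boundedly many terms $mp^e$. To find its valuation, discard zero terms and normalize the others so that $p\nmid m$. If the least exponent occurs once, it is the valuation. Otherwise merge two terms with that exponent and repeat. An empty sum has valuation $\infty$. Thus the system can be written down in polynomial time.

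**Part 2, reduction from games.** Start with a system (3.3). Introduce auxiliary variables to break up minima and maxima, and to copy variables. We may then assume that

- $|C(i)|\le2$ and $|J(c)|\le2$;
- each position lies in at most two sets $J(c)$;
- $i\notin J(c)$ for $c\in C(i)$.

The graph has two vertices $i^0,i^1$ for each position and two vertices $c^0,c^1$ for each clause. For $c\in C(i)$ and $\epsilon\in\{0,1\}$, join $c^\epsilon$ to $i^\epsilon$, and join both of them to $j^0$ and $j^1$ for every $j\in J(c)$. Clause vertices have degree at most $5$, and position vertices have degree at most $10+8=18$. Note that $i^0$ and $i^1$ are not adjacent.

Take $N=2|I|$. Let the columns $a_{i^\epsilon}$ be the standard basis of $K^N$, and put
$$a_{c^\epsilon}=a_{i^\epsilon}+\sum_{j\in J(c)}p^{-w_{cj}}\,(a_{j^0}+a_{j^1}),\qquad c\in C(i).\tag{3.4}$$
All entries are zero or powers of $p$.

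Let $s$ be a non-trivial solution of (3.3). For each $i$ with $s_i<\infty$, choose a minimizing clause $c$. Put $i^0,i^1,c^0,c^1$ in $U$, each with the value $s_i$. Then (3.4) gives (2.2) at both $c^\epsilon$ and $i^\epsilon$.

Conversely, suppose (2.2) holds, with $s=\infty$ outside $U$. The neighbours of $c^\epsilon$ carry distinct basis vectors. So (3.4) forces
$$s_{c^\epsilon}\ge s_{j^\eta}+w_{cj}\qquad\text{for }j\in J(c),\ \eta\in\{0,1\}.$$
At $i^\epsilon$, apply to (2.2) the linear form "coordinate $i^\epsilon$ minus coordinate $i^{1-\epsilon}$". It equals $1$ on $a_{i^\epsilon}$ and on $a_{c^\epsilon}$ for $c\in C(i)$. It vanishes on the columns of all other neighbours of $i^\epsilon$. Hence
$$s_{i^\epsilon}\ge\min_{c\in C(i)}s_{c^\epsilon}.$$
So $s_i=\min(s_{i^0},s_{i^1})$ solves (3.3). This solution is non-trivial, because a finite value at a clause vertex forces a finite value at a position vertex. ∎

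## 4 Cycles and the Bruhat–Tits tree

Below the threshold, the MLE may still exist for some data. Buhl [Buh93] described this for a real cycle with two samples. The MLE fails to exist exactly when the lines spanned by the columns occur in the cyclic order of the graph. For standard Gaussian samples this has probability $2/(d-1)!$. Over $K$, the projective line is the boundary of the Bruhat–Tits tree, and cyclic order is replaced by planarity.

Let $G$ be the cycle $1,2,\dots,d$, with $d\ge4$. Let $\mathcal X\in K^{2\times d}$ be in general position. Its columns define $d$ distinct ends of the tree, and the geodesics between them form a tree $\mathcal T$. Put $p_{ij}=\det(a_i,a_j)$.

The tree $\mathcal T$ can be drawn in a disc with its ends in the order $1,\dots,d$ exactly when the geodesics $ik$ and $jl$ meet for all $i<j<k<l$. In terms of cross-ratios, this condition is
$$|p_{ij}p_{kl}|\le|p_{ik}p_{jl}|\qquad\text{for all }i<j<k<l .\tag{4.1}$$
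By the Plücker relation, it also gives $|p_{il}p_{jk}|\le|p_{ik}p_{jl}|$. These inequalities define the positive tropical Grassmannian of [SW05].

**Proposition 4.1.** *For two samples in general position, the MLE in the global model of the cycle fails to exist if and only if (4.1) holds. If $q=2$ and the samples are uniform on $\mathcal O^d$, this has probability $2^{d-2}/(d-1)!$.*

*Proof.* For $i<j<k$, the vector $c_{ijk}=p_{jk}e_i-p_{ik}e_j+p_{ij}e_k$ lies in $\ker\mathcal X$. For each triangulation $T$ of the $d$-gon, the vectors $c_\tau$, $\tau\in T$, form a basis of this kernel.

Let $\Lambda$ be a global stress. By Lemma 2.4 and general position, it has full support and contains a non-zero relation on any three consecutive vertices. It therefore spans the kernel. Fix $i<j<k<l$, and let $\Lambda'$ be the non-zero sublattice supported on these four vertices. Splitting $\Lambda$ along the two open arcs between $j$ and $l$ shows that $\Lambda'$ splits at $(\{i\},\{k\})$. Likewise it splits at $(\{j\},\{l\})$.

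So $\Lambda'$ is a local stress for the four-cycle $ijkl$, again of full support. Condition (2.2) at $j$ and at $k$ gives
$$s_j+\mathrm{val}(p_{ij}/p_{ik})\ge s_k,\qquad s_k+\mathrm{val}(p_{kl}/p_{jl})\ge s_j .$$
Adding these inequalities yields (4.1).

Conversely, assume (4.1). Put $m_{ijk}=|p_{ij}p_{jk}p_{ik}|^{1/2}$, and define a norm on the kernel by
$$\Big\|\sum_{\tau\in T}z_\tau c_\tau\Big\|_T=\max_{\tau\in T}|z_\tau|\,m_\tau .$$
Suppose $T$ contains $ijk$ and $ikl$, and let $T'$ be obtained by flipping the diagonal $ik$. The identity $p_{ik}c_{ijl}=p_{il}c_{ijk}+p_{ij}c_{ikl}$ gives
$$\frac{\|c_{ijl}\|_T^2}{m_{ijl}^2}=\frac{\max(|p_{il}p_{jk}|,|p_{ij}p_{kl}|)}{|p_{ik}p_{jl}|}\le1 .$$
Rotating the quadrilateral gives the corresponding bounds for the other three triangles. Hence $\|\cdot\|_T=\|\cdot\|_{T'}$. Any two triangulations are related by flips, so the unit ball $\Lambda$ of this norm does not depend on $T$.

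Let $A,B$ be non-empty and joined by no edge. Choose $T$ to contain the chord that cuts off each maximal arc of $A\cup B$. No triangle of $T$ meets both $A$ and $B$. Since $\Lambda$ is generated by multiples of the $c_\tau$, it splits at $(A,B)$. Thus $\Lambda$ is a global stress.

If $q=2$, the tree $\mathcal T$ has $d-2$ branch points, all of degree three. Choosing a cyclic order at each gives $2^{d-2}$ compatible cyclic orders of the ends, out of $(d-1)!$. The columns are exchangeable, so the probability is the ratio of these numbers. ∎

## 5 Summary and open questions

We determined the local and pairwise thresholds for all graphs and all non-archimedean local fields. For the global model we did not obtain a formula for every graph. Theorem 1.2 settles the case $\kappa^*=\delta^*$, and Examples 3.4 and 3.5 show that neither bound is exact in general.

**Problem 5.1.** Is $\mathrm{mlt}^{\rm glob}_K(G)$ independent of $K$? Can it be computed in polynomial time?

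Proposition 4.1 suggests a second direction.

**Problem 5.2.** For which graphs does existence of the global MLE depend only on the valuations of the maximal minors of the data?
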